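\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BV}{\operatorname{BV}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Arz}{\operatorname{Arz}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ls}{\overline{\operatorname{Lip}}^{\mathsf s}}
\newcommand{\Lw}{\overline{\operatorname{Lip}}^{\mathsf w}}
\newcommand{\wa}[1]{\Vert #1\Vert_{\mathrm W}}
\newcommand{\sa}[1]{\Vert #1\Vert_{\mathrm S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\title{A metric variation lies strictly between\\ strong and weak average Lipschitz}
\author{Claude}
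\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elperin and Kontorovich showed that on $[0,1]$ with the uniform distribution, the functions of bounded variation lie strictly between the strong and weak average-Lipschitz classes. We extend their theorem to every complete doubling metric space without isolated points and every distribution of full support. Our variation is defined on any separable metric probability space and equals Jordan's on the interval. It lies between one third of the weak average and the strong average, and these dimension-free constants are optimal. In dimension two and higher, neither the distributional nor the Hardy--Krause variation can take its place. On the interval we also obtain a characterization: a function has bounded variation exactly when it is weakly average Lipschitz and its derivative is integrable.
\end{abstract}

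\section{Introduction}

Let $(\Omega,\rho)$ be a separable metric space with at least two points, and let $\mu$ be a Borel probability measure on it. The {\em local slope} of $f:\Omega\to\R$ at $x$ is
\[
\La_f(x)=\sup_{y\ne x}\frac{|f(x)-f(y)|}{\rho(x,y)}.
\]
Its supremum over $x$ is the Lipschitz constant of $f$, which a single steep pair of points can make arbitrarily large.

To obtain learning guarantees that adapt to $\mu$, Ashlagi, Gottlieb and Kontorovich \cite{AGK} replaced this supremum by a {\em strong} and a {\em weak} average,\footnote{The average H\"older smoothness of \cite{KHK} is the same notion for the metric $\rho^\beta$, $0<\beta\le1$. Theorems~\ref{thm:main} and~\ref{thm:ineq} therefore cover it as well.}
\[
\sa f=\int\La_f\,d\mu,\qquad \wa f=\sup_{t>0}t\,\mu(\La_f\ge t).
\]
We write $\Ls$ and $\Lw$ for the classes on which these are finite. For $\Omega=[0,1]$ with the uniform distribution, Elperin and Kontorovich \cite{EK} compared them with the Jordan variation
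$J(f)=\sup_{x_0<\dots<x_n}\sum_i|f(x_i)-f(x_{i-1})|$. They proved that
\begin{equation}\label{eq:EK}
\Ls\subsetneq\{f:J(f)<\infty\}\subsetneq\Lw,
\qquad \tfrac12\wa f\le J(f)\le\sa f.
\end{equation}

The two averages make sense in any metric space, whereas $J$ uses the order of the line. Lahti and Zhou \cite{LZ} extended pointwise variation to complete connected spaces of finite length. The usual BV theory on metric measure spaces \cite{Mir,APS,HYYZ} extends the distributional variation, for which \eqref{eq:EK} fails already on the square (Theorem~\ref{thm:cube}). Closer to our needs are the Euclidean variations that sum oscillations over disjoint balls or cubes \cite{Mal,Hen,BL,BB,CGR}. Of these works, \cite{CGR} includes a weak-type bound for the local Lipschitz constant. We borrow from them the idea of a packing, and from Hencl \cite{Hen} the idea of leaving room between its members.

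A {\em chord} is a pair $e=\{a,b\}$ of distinct points of $\Omega$. Put
\[
|e|=\rho(a,b),\qquad \Delta_ef=|f(a)-f(b)|,\qquad \sigma_e(x)=\rho(x,a)+\rho(x,b).
\]
Two chords $e$ and $e'=\{a',b'\}$ are {\em apart} if the mean of the four distances between their endpoints is at least the length of each:
\[
\sigma_e(a')+\sigma_e(b')\ge4\max(|e|,|e'|).
\]
A {\em packing} is a finite list of triples $(e_i,\ell_i,E_i)$ in which the chords $e_i$ are pairwise apart, $|e_i|\le\ell_i\le4|e_i|$, and the {\em cells} $E_i\subseteq\{\sigma_{e_i}\le\ell_i\}$ are disjoint Borel sets. On the real line, $\{\sigma_e\le\ell\}$ is the interval of length $\ell$ concentric with $e$. We define
\begin{equation}\label{eq:V}
V(f)=\sup_{\text{packings}}\ \sum_i\frac{\Delta_{e_i}f}{\ell_i}\,\mu(E_i),
\qquad \BV=\{f:V(f)<\infty\}.
\end{equation}
Each sum is a seminorm involving finitely many values of $f$. Hence $V$ is a seminorm on $\BV$ and is lower semicontinuous under pointwise convergence.

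Recall that $\Omega$ is {\em doubling} if every ball can be covered by a bounded number of balls of half its radius. This is the assumption behind the learning bounds of \cite{AGK}, and it does not involve $\mu$. Our main result is the following.

\begin{theorem}\label{thm:main}
If $\Omega$ is complete, doubling and has no isolated points, and $\mu$ has full support, then
\[
\Ls\subsetneq\BV\subsetneq\Lw.
\]
The first containment can be an equality if doubling is replaced by compactness.
\end{theorem}

This covers, for instance, every distribution on $\R^d$ without atoms, with $\Omega$ taken to be its support. The containments themselves need none of these hypotheses, and on the interval they are those of \eqref{eq:EK}:

\begin{theorem}\label{thm:ineq}
For every $(\Omega,\rho,\mu)$ and every $f:\Omega\to\R$,
\[
\tfrac13\wa f\le V(f)\le\sa f,
\]
and neither constant can be improved in this generality. On $[0,1]$ with the uniform distribution, $V(f)=J(f)$ for every $f$.
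\end{theorem}

On the interval we can say exactly what distinguishes $\BV$ from $\Lw$. Every $f\in\Lw$ is differentiable almost everywhere, by Stepanov's theorem. Let $\tau_-(f)$ and $\tau_+(f)$ be the lower and upper limits of $t\,\mu(\La_f>t)$ as $t\to\infty$.

\begin{theorem}\label{thm:line}
On $[0,1]$ with the uniform distribution, every $f\in\Lw$ satisfies
\[
\|f'\|_1+\tfrac12\tau_+(f)\le V(f)\le\|f'\|_1+\tau_-(f),
\]
and the coefficients of $\tau_\pm$ are optimal. In particular,
\[
\BV=\{f\in\Lw:f'\in L^1\},
\]
and $f\in\BV$ is absolutely continuous if and only if $\tau_-(f)=0$.
\end{theorem}

This sharpens the bound $V(f)\le\sa f$, because $|f'|\le\La_f$ and $\tau_\pm$ vanish on $\Ls$.

Our last result places $V$ among the classical multivariate variations. For $f:[0,1]^d\to\R$, let $\TV(f)$ be the total mass of the distributional gradient on $(0,1)^d$. Let $\Arz(f)$ be the Arzel\`a variation, that is, the supremum of $\sum_i|f(x_i)-f(x_{i-1})|$ over coordinatewise nondecreasing chains. Functions of bounded Hardy--Krause variation are differences of bounded monotone functions \cite{AD}, so they have $\Arz(f)<\infty$. Put
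\[
H(f)=\sup\sum_Q\operatorname{side}(Q)^{d-1}\osc(f,Q),
\]
where the supremum is over finite families of closed axis-parallel cubes $Q\subseteq[0,1]^d$ whose concentric doubles $2Q$ are disjoint.

\begin{theorem}\label{thm:cube}
On $[0,1]^d$ with the Euclidean metric and the uniform distribution:
\begin{enumerate}
\item $\TV(f)\lesssim V(f)\asymp H(f)\lesssim\Arz(f)$.
\item For $d\ge2$, some $f$ has $\TV(f)<\infty=\wa f$, and some $f$ has $\sa f<\infty=\Arz(f)$.
\end{enumerate}
\end{theorem}

Thus $\BV$ contains all monotone functions and the whole Hardy--Krause class. For $d\ge2$, the distributional class is too large to lie between $\Ls$ and $\Lw$, while the Arzel\`a and Hardy--Krause classes are too small.

\paragraph{Notation.}
Balls $B(x,r)$ are open, $[n]=\{1,\dots,n\}$, $\|f\|_\infty=\sup|f|$, and $\osc(f,A)=\sup_{x,y\in A}|f(x)-f(y)|$. Constants implied by $\lesssim$ and $\asymp$ depend only on $d$. Functions are defined everywhere and are not identified modulo null sets.

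\section{Proofs}

We first record some consequences of the triangle inequality. The function $\sigma_e$ is $2$-Lipschitz and at least $|e|$. A cell of $e$ lies within distance $\frac52|e|$ of either endpoint of $e$. For $e=\{a,b\}$ and $e'=\{a',b'\}$,
\begin{equation}\label{eq:four}
\sigma_e(a')+\sigma_e(b')\le4\rho(a,a')+2|e|+2|e'|.
\end{equation}
Also $\Delta_ef\le\La_f(x)\sigma_e(x)$, and considering the chords that contain $x$ gives
\begin{equation}\label{eq:slope}
\La_f(x)=\sup_e\frac{\Delta_ef}{\sigma_e(x)}.
\end{equation}
In particular, $\La_f$ is lower semicontinuous for every $f$.

The following lemma adapts Vitali's greedy selection to chords.

\begin{lemma}\label{lem:cover}
Let $G$ be a Borel set, let a chord $e_x\ni x$ be given for each $x\in G$, and let $0<\eps<\frac12$. Some of these chords form a packing with $\ell_i=(3+2\eps)|e_i|$ and $\sum_i\mu(E_i)\ge\mu(G)-\eps$.
\end{lemma}

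\begin{proof}
By separability, countably many of the balls $B(x,\eps|e_x|)$ cover $G$. Choose finitely many whose union has measure at least $\mu(G)-\eps$. Scan their chords from longest to shortest, and keep each one that is apart from all those already kept.

No chord is apart from itself. So for each scanned chord $e_x=\{x,y\}$ there is a kept chord $e$ with $|e|\ge|e_x|$ and $\sigma_e(x)+\sigma_e(y)<4|e|$. Since $\sigma_e(y)\ge|e|$, we get $\sigma_e(x)<3|e|$, and hence $\sigma_e\le(3+2\eps)|e|$ on $B(x,\eps|e_x|)$. The sets $\{\sigma_e\le(3+2\eps)|e|\}$ of the kept chords therefore cover the chosen balls. Making these sets disjoint gives the cells.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ineq}}

By \eqref{eq:slope}, the $i$th term in \eqref{eq:V} is at most $\int_{E_i}\La_f\,d\mu$. Thus $V(f)\le\sa f$.

Each point of $G=\{\La_f>t\}$ belongs to a chord $e$ with $\Delta_ef>t|e|$. Lemma~\ref{lem:cover} gives $V(f)\ge t(\mu(G)-\eps)/(3+2\eps)$. Letting $\eps\to0$ and using $\wa f=\sup_tt\,\mu(\La_f>t)$, we obtain $\wa f\le3V(f)$.

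Now let $\Omega=[0,1]$ with the uniform distribution. Suppose that $|e'|\le|e|$ and that the intervals spanned by $e$ and $e'$ share an interior point. One endpoint of $e'$ then lies in the interval of $e$, where $\sigma_e=|e|$. The other is at distance less than $|e'|$ from that interval, so there $\sigma_e<3|e|$. Hence $e$ and $e'$ are not apart. The chords of a packing thus span nonoverlapping intervals, and $\mu(E_i)\le\ell_i$ gives $V(f)\le J(f)$.

For the converse, assume $V(f)<\infty$. Then $\La_f$ is finite almost everywhere, so the continuity points of $f$ are dense. Given $x_0<\dots<x_n$, pick continuity points $c_j\in(x_{j-1},x_j)$. Walk from both $x_{j-1}$ and $x_j$ towards $c_j$ in steps of length $s$, as far as possible without passing $c_j$. All the steps are nonoverlapping chords of the same length, and so they are pairwise apart. Taking $\ell_i=s$ and the open steps as cells yields
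\[
\sum_j|f(x_j)-f(x_{j-1})|\le V(f)+\sum_j\osc(f,B(c_j,s)).
\]
Let $s\to0$ to get $J(f)\le V(f)$.

The function $f(x)=x$ has $V(f)=\sa f=1$. For the other constant, let $\Omega=\{c,x_1,\dots,x_n\}$, where $\rho(c,x_i)=1$ and $\rho(x_i,x_j)=2-\frac1n$ for $i\ne j$. Let $\mu$ be uniform on the $x_i$ and let $f=\one_{\{c\}}$, so that $\wa f=1$. Only the chords $\{c,x_i\}$ contribute to \eqref{eq:V}, and no two of them are apart. The cell of such a chord has measure at most $\frac1n$ unless $\ell\ge3-\frac1n$. Hence $V(f)\le\max\{\frac1n,(3-\frac1n)^{-1}\}$, which tends to $\frac13$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:ineq} supplies both containments. We prove that each is strict, and then give the compact example.

\subsubsection{Proof that $\Ls\ne\BV$}

On the interval a step function suffices. In our setting $\Omega$ may be totally disconnected and $\mu$ need not be regular in any way, so we argue indirectly. We repeatedly add oscillations at very fine scales, placed so that a packing cannot collect both the old and the new ones. The strong average collects them all. The bookkeeping uses a forest of nets, as in Christ's construction of dyadic cubes \cite{Chr}.

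For $k\ge0$, let $r_k=4^{-k}$ and let $N_k$ be a maximal set with mutual distances at least $r_k$. A {\em node} of level $k$ and center $z\in N_k$ is the pair $(z,k)$. The parent of $(z',k+1)$ is $(z,k)$, where $z$ is a fixed nearest point of $N_k$ to $z'$. Write $R\preceq Q$ if $R$ is $Q$ or a descendant of $Q$. For nodes with $j>k$,
\begin{equation}\label{eq:tree}
\rho(z,z')\le\tfrac16r_k\quad\Longrightarrow\quad(z',j)\preceq(z,k)\quad\Longrightarrow\quad\rho(z,z')<\tfrac43r_k.
\end{equation}
The second implication follows by summing a geometric series. For the first, the center of the level-$(k+1)$ ancestor of $(z',j)$ is at distance less than $\frac13r_k+\frac16r_k=\frac12r_k$ from $z$, so $z$ is its nearest point in $N_k$. Every node $(z,k)$ has finitely many children, and at least one, since $N_{k+1}$ meets $B(z,r_k/4)$.

For $Q=(z,k)$ let $B_Q=B(z,200r_k)$. By doubling, there is a $D$ such that each point lies in at most $D$ of these balls at each level. For bounded $f$, define
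\[
w_f(Q)=\frac{\osc(f,B_Q)\,\mu(B_Q)}{r_k},\qquad
\Sigma(f)=\sum_Qw_f(Q),\qquad
P(f)=\sup_{\mathcal A}\sum_{Q\in\mathcal A}w_f(Q),
\]
where $\mathcal A$ ranges over antichains of nodes. Both $P$ and $\Sigma$ are homogeneous and subadditive, and $P\le\Sigma$. Set $C_0=600D$.

\begin{lemma}\label{lem:tree}
Every bounded $f$ satisfies $V(f)\le P(f)+2\|f\|_\infty$. Every $A\subseteq\Omega$ satisfies $\Sigma(\one_A)\le C_0\sa{\one_A}$.
\end{lemma}

\begin{proof}
Fix a packing. Its chords of length at least $1$ contribute at most $2\|f\|_\infty$. To each other chord $e=\{a,b\}$ assign a node $Q(e)=(z,k)$ with $16r_k\le|e|<64r_k$ and $\rho(a,z)<r_k$. The chord and its cell lie in $B_{Q(e)}$. As the cells are disjoint, all the chords assigned to a node $Q$ together contribute at most $w_f(Q)/16$.

Suppose that $Q(e')\preceq Q(e)$ and that their levels differ by at least two. Then $|e'|<4r_k$, and $\rho(a,a')<3r_k$ by \eqref{eq:tree}. The right side of \eqref{eq:four} is then less than $20r_k+2|e|<4|e|$, which is impossible in a packing. So the assigned nodes of even level form an antichain, as do those of odd level. This proves the first claim.

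If $Q$ has level $k$ and $\one_A$ is not constant on $B_Q$, then $4^k\le400\La_{\one_A}(x)$ for every $x\in B_Q$. Hence
\[
\Sigma(\one_A)\le D\int\sum_{k:\,4^k\le400\La_{\one_A}(x)}4^k\,d\mu(x)\le C_0\sa{\one_A}.\qedhere
\]
\end{proof}

{\em For the rest of this proof, assume for contradiction that $\Ls=\BV$.} Since $V$ is lower semicontinuous, the bounded members of $\BV$ form a Banach space under $V(\cdot)+\|\cdot\|_\infty$. On this space $\sa\cdot$ is a finite seminorm, and it is lower semicontinuous by Fatou's lemma. By Baire's theorem it is bounded. Together with Lemma~\ref{lem:tree}, this gives a constant $C_1$ such that
\begin{equation}\label{eq:baire}
\sa f\le C_1\bigl(P(f)+\|f\|_\infty\bigr)\qquad\text{for all bounded }f.
\end{equation}

\begin{lemma}\label{lem:blocks}
Under this assumption, every nonempty open set $U$ has subsets $A$ with $\sa{\one_A}<\infty$ and $P(\one_A)$ arbitrarily large.
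\end{lemma}

\begin{proof}
By \eqref{eq:baire}, it suffices to make $\sa{\one_A}$ finite and arbitrarily large. Call $z$ {\em thin} if $\sup_{r>0}\mu(B(z,r))/r<\infty$. By \eqref{eq:four}, all the chords of a packing that contain $z$ have the same length. Therefore
\[
V(\one_{\{z\}})\le\sup_{r>0}\frac{\mu(B(z,3r))}r .
\]
For thin $z$, our assumption now gives $\sa{\one_{\{z\}}}<\infty$. Thin points also have measure zero.

Suppose first that the thin points are dense in $U$. Fix a ball $B\subseteq U$ and let $\eps>0$. Since $B$ is totally bounded, it contains a finite set $A$ of thin points that comes within $\eps$ of every point of $B$. Then $\mu(B)/\eps\le\sa{\one_A}<\infty$, and $\mu(B)>0$ by full support.

Otherwise some ball $B\subseteq U$ has no thin points. For $z\in B$, the monotone function $F(s)=\mu(B(z,s))$ has a finite derivative at almost every $s>0$. For such $s$, any $y$ with $\rho(y,z)=s$ is thin, because $\mu(B(y,r))\le F(s+r)-F(s-r)$ for $r<s$. So there are arbitrarily small $s$ for which no such $y$ exists. The ball $B(z,s)$ is then closed, and hence compact by completeness and doubling. Thus every point of $B$ has arbitrarily small compact open neighborhoods.

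Fix a nonempty compact open $K\subseteq B$, and split it into finitely many nonempty compact open pieces of diameter less than $\eps$. No piece is a singleton, so each has a nonempty proper compact open subset. Let $A$ be the union of these subsets. It is at a positive distance from its complement, so $\one_A$ is Lipschitz. Moreover $\La_{\one_A}\ge1/\eps$ on $K$. Hence $\mu(K)/\eps\le\sa{\one_A}<\infty$.
\end{proof}

Let $\mathcal F$ be the set of $f$ with $\|f\|_\infty<1$, $P(f)<1$, $\Sigma(f)<\infty$ and $\sa f<\infty$.

\begin{lemma}\label{lem:step}
Under the same assumption, for each $f\in\mathcal F$ there is an $h\in\mathcal F$ with $\sa h\ge\sa f+1/(4C_0)$.
\end{lemma}

\begin{proof}
Let $p=\max\{P(f),\frac12\}$. Choose $\eps>0$ with $p+2\eps<1$ and $3\eps\le1/(4C_0)$. Since $\Sigma(f)<\infty$, there is a set $T$, consisting of finitely many roots and all their descendants down to some level $n$, with $\sum_{Q\notin T}w_f(Q)<\eps$. We take $T$ nonempty and denote its level-$n$ nodes, or leaves, by $R_j=(z_j,n)$, $j\in[M]$.

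There are masses $\nu_j\ge0$ such that
\begin{equation}\label{eq:mass}
\sum_j\nu_j=p,\qquad w_f(Q)\le\sum_{j:\,R_j\preceq Q}\nu_j\quad\text{for all }Q\in T.
\end{equation}
To find them, start with zero masses and process the nodes of $T$ from level $n$ to level $0$. If the mass below $Q$ is less than $w_f(Q)$, add the deficit to one leaf below $Q$. By induction, just after $Q$ is processed, the mass below it equals the total weight of some antichain in its subtree. So the final mass is at most $P(f)$, and we increase $\nu_1$ to make it $p$.

Nonempty open subsets of $\Omega$ are uncountable, by Baire's theorem. We can therefore pick $y_j\in B(z_j,r_n/6)$ with $\mu(\{y_j\})=0$. For small enough $s>0$, the balls $U_j=B(y_j,2s)$ lie in the disjoint balls $B(z_j,r_n/6)$, and their union $U$ satisfies $\int_U\La_f\,d\mu<\eps$. Choose $n'>n$ with $200r_{n'}\le s$, and then $\eta>0$ with
\[
\|f\|_\infty+\eta<1,\qquad \eta D\sum_{k\le n'}4^k<\eps,\qquad \frac{2M\eta}s<\eps.
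\]
Lemma~\ref{lem:blocks} gives $A_j\subseteq B(y_j,s)$ with $\sa{\one_{A_j}}<\infty$ and $P(\one_{A_j})\ge1/\eta$. By Lemma~\ref{lem:tree}, $P(\one_{A_j})\le\Sigma(\one_{A_j})<\infty$. Set
\[
g_j=\frac{\nu_j\one_{A_j}}{P(\one_{A_j})},\qquad g=\sum_jg_j,\qquad h=f+g.
\]
Then $0\le g\le\eta$, $P(g_j)=\nu_j$ and $\sa{g_j}\ge\nu_j/C_0$. Also $\|h\|_\infty<1$, and both $\Sigma(h)$ and $\sa h$ are finite.

To bound $P(h)$, take an antichain $\mathcal A$, and let $I$ be the set of $j$ such that $R_j\preceq Q$ for some $Q\in\mathcal A$. By \eqref{eq:mass},
\[
\sum_{Q\in\mathcal A}w_f(Q)\le\eps+\sum_{j\in I}\nu_j.
\]
The nodes of level at most $n'$ have total $w_g$-weight less than $\eps$, by the choice of $\eta$. If a deeper node $Q$ has $w_{g_j}(Q)>0$, then $B_Q$ meets $A_j$, so the center of $Q$ lies in $U_j$. By \eqref{eq:tree}, $Q$ is a proper descendant of $R_j$. For $Q\in\mathcal A$ this forces $j\notin I$. Hence
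\[
\sum_{Q\in\mathcal A}w_g(Q)\le\eps+\sum_{j\notin I}P(g_j)=\eps+\sum_{j\notin I}\nu_j.
\]
Adding the two bounds gives $P(h)\le p+2\eps<1$, so $h\in\mathcal F$.

Outside $U_j$ we have $\La_{g_j}\le\eta/s$. The local slope is subadditive in the function, so
\[
\La_{g_j}\le\La_h+\La_f+M\eta/s\ \text{ on }U_j,\qquad
\La_f\le\La_h+M\eta/s\ \text{ outside }U.
\]
Integrate these inequalities and use $\int_{U_j}\La_{g_j}\,d\mu\ge\nu_j/C_0-\eta/s$. The result is
\[
\sa h\ge\sa f-2\eps+\frac p{C_0}-\frac{2M\eta}s\ge\sa f+\frac1{4C_0}.\qedhere
\]
\end{proof}

Iterating Lemma~\ref{lem:step} from $f=0$ shows that $\sa\cdot$ is unbounded on $\mathcal F$. This contradicts \eqref{eq:baire}. \qed

\subsubsection{Proof that $\BV\ne\Lw$}

This part uses neither completeness nor doubling. Fix $z_0$, and choose $z_1,z_2,\dots$ whose distances $d_k=\rho(z_k,z_0)>0$ satisfy $d_{k+1}\le d_k/4$. Let $K_k$ be the closed ball of radius $d_k/4$ about $z_k$. Then $\dist(K_j,K_k)\ge d_k/3$ for $j>k$. The measures $\mu(K_k)$ are positive and summable. Passing to a subsequence, we may assume that $t_k=1/\mu(K_k)$ satisfies $t_{k+1}\ge2t_k$.

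Given $0<\delta_k\le d_k/30$, choose a finite $Z_k\subseteq K_k$ such that $G_k=\{x\in K_k:\dist(x,Z_k)<\delta_k\}$ has at least half the measure of $K_k$. Define
\[
f_k(x)=t_k\max\{\delta_k-\dist(x,Z_k),0\}.
\]
We have $\La_{f_k}\le t_k$ everywhere, and $\La_{f_k}(x)\le2t_k\delta_k/\dist(x,K_k)$ when $\dist(x,K_k)\ge2\delta_k$. By dominated convergence, we can take $\delta_k$ so small that $\int_{\Omega\setminus K_k}\La_{f_k}\,d\mu\le2^{-k}$.

The $f_k$ have disjoint supports. Their sum $f$ satisfies $\La_f\le\varphi+\psi$, where $\varphi=\sum_kt_k\one_{K_k}$, $\psi\ge0$ and $\int\psi\,d\mu\le1$. Since $\mu(\varphi\ge t)\le2/t$ and $\mu(\psi\ge t)\le1/t$, we get $\wa f\le6$.

Every $x\in G_k$ belongs to a chord $e$ with $|e|<\delta_k$ and $\Delta_ef=t_k|e|$. Indeed, if $x\notin Z_k$, join it to a nearest point of $Z_k$. If $x\in Z_k$, join it to any sufficiently close point, which exists because $x$ is not isolated. By Lemma~\ref{lem:cover} with small $\eps$, some of these chords form a packing whose sum in \eqref{eq:V} is at least $\frac18$. Its chords and cells lie within $3\delta_k$ of $K_k$. For $j>k$, these neighborhoods of $K_j$ and $K_k$ are at distance at least $d_k/3-d_k/5$, which exceeds both $\delta_j$ and $\delta_k$. So the first $n$ packings together form a packing, and $V(f)\ge n/8$ for every $n$. \qed

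\subsubsection{Proof that compactness cannot replace doubling}

Let $\Omega=\prod_{k\ge1}[2^{k+2}]$ with the uniform product measure. Put $\rho(x,y)=2^{-k}$, where $k$ is the length of the longest common prefix of $x\ne y$. This space is compact and has no isolated points, and $\mu$ has full support. We show that $\sa f\le54V(f)$, using a standard comparison from the theory of decoupling \cite{dG}.

Assume $V(f)<\infty$. For a cylinder $Q$ of depth $k$, let $s(Q)=2^k\osc(f,Q)$. Then $\La_f(x)\le\sup_{Q\ni x}s(Q)$. By \eqref{eq:slope}, $\La_f\ge s(\Omega)/2$ everywhere, so $s(\Omega)\le2\wa f\le6V(f)$.

Fix $n$. Independently for each cylinder $Q$ of depth less than $n$, choose a uniformly random ordered pair $(Q',Q'')$ of distinct children. Pick a chord $e_Q$ with one endpoint in each of them and $\Delta_{e_Q}f\ge\frac13\osc(f,Q')$. Call $Q$ {\em free} if it is not contained in a chosen child of any cylinder. The chords of free cylinders are pairwise apart, since each of the four distances is at least the longer length. We have $\sigma_{e_Q}\le2|e_Q|$ on $Q$, and $\Delta_{e_Q}f/(2|e_Q|)\ge s(Q')/12$. Let
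\[
Y(x)=\max\{s(Q'):Q\ni x\text{ is free and of depth less than }n\}.
\]
Assigning each $x$ to the cell of a maximizing $Q$ shows that $\int Y\,d\mu\le12V(f)$.

Draw $X\sim\mu$ independently of the choices. Let $Q_k$ be its cylinder of depth $k$, and put $Z=\max_{1\le k\le n}s(Q_k)$. Given $t>0$, let $\mathcal E_k$ be the event that $Q_k$ is free and $s(Q_j')\le t$ for all $j<k$. It is determined by $Q_k$ and the choices at depths less than $k$. Given these, each of $Q_{k+1}$ and $Q_k'$ is a uniform child of $Q_k$. Therefore
\[
\sum_{k<n}\P\bigl(\mathcal E_k,\ s(Q_{k+1})>t\bigr)=\sum_{k<n}\P\bigl(\mathcal E_k,\ s(Q_k')>t\bigr)\le\P(Y(X)>t),
\]
since the events in the middle are disjoint. Given $X$, the cylinders $Q_0,\dots,Q_{n-1}$ are all free with probability at least $1-\sum_{k\ge1}2/2^{k+2}=\frac12$. If they are all free and $Y(X)\le t$, then every $\mathcal E_k$ with $k<n$ holds. It follows that $\frac12\P(Z>t)\le2\P(Y(X)>t)$. Integrating in $t$ gives $\E Z\le48V(f)$. Let $n\to\infty$ and add the bound on $s(\Omega)$. \qed

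\subsection{Proof of Theorem~\ref{thm:line}}

For the upper bound we use Lipschitz truncation, as \cite{AGK} does for covering numbers. Fix $x_0<\dots<x_n$ and let $F_t=\{\La_f\le t\}$. Since $f\in\Lw$, the set $F_t$ meets every $(x_{j-1},x_j)$ once $t$ is large. Then $f$ is $t$-Lipschitz on $F_t\cup\{x_0,\dots,x_n\}$: the Lipschitz bound holds for any pair with a member in $F_t$, and any two of the $x_j$ have a point of $F_t$ between them. Extend this restriction to a $t$-Lipschitz function $g$ on $[0,1]$. We have $g'=f'$ almost everywhere on $F_t$, so
\[
\sum_j|f(x_j)-f(x_{j-1})|\le\int_0^1|g'|\le\|f'\|_1+t\,\mu(\La_f>t).
\]
Take the lower limit in $t$, and then the supremum over partitions.

For the lower bound we may assume $f\in\BV$. Let $u(x)=f(x)-\int_0^xf'$. The Lebesgue decomposition gives $V(f)=\|f'\|_1+V(u)$. For $L>0$, let $h(x)=u(x)+\int_0^xf'\one_{\{|f'|>L\}}$. Then $f-h$ is $L$-Lipschitz, so $\La_f\le\La_h+L$. By \eqref{eq:EK},
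\[
\tau_+(f)\le\wa h\le2V(h)\le2V(u)+2\int_{\{|f'|>L\}}|f'|.
\]
Letting $L\to\infty$ proves the bound.

The description of $\BV$ follows, since $\tau_-(f)\le\wa f$. For $f\in\BV$ we have shown that $\frac12\tau_+(f)\le V(u)\le\tau_-(f)$, and $f$ is absolutely continuous exactly when $V(u)=0$. Finally, both $\one_{(1/2,1]}$ and $\one_{\{1/2\}}$ have $\tau_\pm=2$ and zero derivative almost everywhere. Their variations are $1$ and $2$, so they attain the lower and the upper bound, respectively. \qed

\subsection{Proof of Theorem~\ref{thm:cube}}

\subsubsection{Proof that $V\asymp H$}

Let $M=\lceil20\sqrt d\rceil$. In a packing, the term of a chord $e$ is at most $5^d|e|^{d-1}\Delta_ef$. Cut the segment spanned by $e$ into $M$ equal pieces. One piece has increment at least $\Delta_ef/M$, and it lies in a cube $Q_e\subseteq[0,1]^d$ of side $|e|/M$. To prove $V\lesssim H$, it suffices to split these cubes into boundedly many families with disjoint doubles.

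On $2Q_e$ we have $\sigma_e\le\frac65|e|$. If $2Q_e$ meets $2Q_{e'}$, the four distances between $e$ and $e'$ therefore sum to at most $\frac{12}5(|e|+|e'|)$. As the chords are apart, $\frac23|e|\le|e'|\le\frac32|e|$, and so $e'$ lies within distance $3|e|$ of an endpoint of $e$. Moreover, any two chords $\{a',b'\}$ and $\{a'',b''\}$ that are apart satisfy $|a'-a''|+|b'-b''|\ge|a'-b'|$, by the triangle inequality. A volume count in $\R^{2d}$ now bounds the number of such $e'$ in terms of $d$. Greedy coloring gives the required families.

Conversely, take cubes with disjoint doubles, and in each cube $Q$, of side $s$, take two points $a,b$. Some $c\in Q$ is at distance at least $s/4$ from both. Cutting the segments $ac$ and $bc$ into $M$ equal pieces produces a chord $e\subseteq Q$ with
\[
\frac s{4M}\le|e|\le\frac s{20},\qquad \Delta_ef\ge\frac{|f(a)-f(b)|}{2M}.
\]
Take $\ell=3|e|$, and let the cell consist of the points of $Q$ within $|e|$ of one endpoint. Its measure is $\gtrsim s^d$. Two of the cubes, of sides $s$ and $s'$, are at distance at least $(s+s')/2$, so these triples form a packing. Hence $H\lesssim V$. \qed

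\paragraph{Remark.}
The variation $V$ is minimal in the following sense. Suppose that a measure $\nu$ on $\R^d$ controls the weak average locally, meaning that $t\,\mu(\{x\in Q:\La_{f|_Q}(x)\ge t\})\le\nu(2Q)$ for all subcubes $Q$ and all $t>0$. By \eqref{eq:slope}, $\La_{f|_Q}\gtrsim\osc(f,Q)/\operatorname{side}(Q)$ throughout $Q$. Therefore $V(f)\lesssim H(f)\lesssim\nu(\R^d)$.

\subsubsection{Proof of the comparisons with $\TV$ and $\Arz$}

If $V(f)<\infty$, then $\La_f$ is finite almost everywhere, so $f$ is bounded and almost everywhere continuous. Let $s=1/n$ with $n\ge2$. The subcubes of side $2s$ with vertices in $s\mathbb Z^d$ split into $5^d$ families with disjoint doubles. If $v$ is a coordinate vector and $x,x+sv\in[0,1]^d$, then one of these subcubes contains both points. Integrating over such $x$,
\[
\int|f(x+sv)-f(x)|\,dx\le\sum_Q(2s)^d\osc(f,Q)\le2\cdot5^d\,s\,H(f).
\]
Dividing by $s$ and letting $s\to0$ gives $\TV(f)\lesssim H(f)$.

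Next suppose $\Arz(f)<\infty$, and let $T(x)$ be the Arzel\`a variation of $f$ on the box $[0,x]$. Both $T$ and $T-f$ are coordinatewise nondecreasing, with oscillation at most $2\Arz(f)$. So it suffices to prove $H(g)\lesssim\osc(g,\Omega)$ for nondecreasing $g$. Extend $g$ to $\R^d$ by composing it with the nearest-point projection onto $[0,1]^d$, and let $v=(1,\dots,1)$. If $Q$ has side $s$ and $x\in\frac12Q$, then the segment from $x-\frac34sv$ to $x+\frac34sv$ lies in $2Q$, and $g$ increases along it by at least $\osc(g,Q)$. Thus, for a family with disjoint doubles and any line $L$ parallel to $v$,
\[
\sum_{Q:\ L\cap\frac12Q\ne\emptyset}\osc(g,Q)\le\osc(g,\Omega).
\]
Integrate over the lines that meet $[0,1]^d$. Those that meet $\frac12Q$ have $(d-1)$-dimensional measure $\gtrsim s^{d-1}$, which gives the claim.

Finally, let $d\ge2$. The function $f(x)=|x|^{-1/2}$, with $f(0)=0$, lies in $W^{1,1}((0,1)^d)$. It is unbounded, so $\La_f\equiv\infty$. For the second example, let $A=\{2^{-k}(1,\dots,1):k\ge1\}$. Chains along the diagonal show that $\Arz(\one_A)=\infty$. Outside $A$ we have $\La_{\one_A}=1/\dist(\cdot,A)$. This is integrable, because $\mu(\dist(\cdot,A)<r)\lesssim r^d\log(2/r)$ for $r\le1$. \qed

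\begin{thebibliography}{99}

\bibitem{AD} C.~Aistleitner and J.~Dick. Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. {\em Acta Arith.}, 167:143--171, 2015.

\bibitem{APS} L.~Ambrosio, E.~Pasqualetto, and N.~Shanmugalingam. On the equivalence of BV notions in metric measure spaces. arXiv:2606.22899, 2026.

\bibitem{AGK} Y.~Ashlagi, L.-A.~Gottlieb, and A.~Kontorovich. Functions with average smoothness: structure, algorithms, and learning. {\em J. Mach. Learn. Res.}, 25(117):1--54, 2024.

\bibitem{BL} S.~Barza and M.~Lind. A new variational characterization of Sobolev spaces. {\em J. Geom. Anal.}, 25:2185--2195, 2015.

\bibitem{BB} A.~Brudnyi and Yu.~Brudnyi. Multivariate bounded variation functions of Jordan--Wiener type. arXiv:1811.07233, 2018.

\bibitem{Chr} M.~Christ. A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. {\em Colloq. Math.}, 60/61:601--628, 1990.

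\bibitem{CGR} D.~Cruz-Uribe, O.~Guzm\'an, and H.~Rafeiro. Sobolev meets Riesz: a characterization of weighted Sobolev spaces via weighted Riesz bounded variation spaces. arXiv:2307.16291, 2023.

\bibitem{dG} V.~H.~de la Pe\~na and E.~Gin\'e. {\em Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{EK} A.~Elperin and A.~Kontorovich. Bounded variation separates weak and strong average Lipschitz. arXiv:2506.16930, 2025.

\bibitem{Hen} S.~Hencl. On the notions of absolute continuity for functions of several variables. {\em Fund. Math.}, 173:175--189, 2002.

\bibitem{HYYZ} T.~P.~Hyt\"onen, D.~Yang, W.~Yuan, and Y.~Zhao. Weak-type characterizations of Sobolev and bounded variation spaces on metric measure spaces. arXiv:2608.24106, 2026.

\bibitem{KHK} G.~Kornowski, S.~Hanneke, and A.~Kontorovich. Near-optimal learning with average H\"older smoothness. In {\em Advances in Neural Information Processing Systems 36}, 2023.

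\bibitem{LZ} P.~Lahti and X.~Zhou. Functions of bounded variation on complete and connected one-dimensional metric spaces. {\em Int. Math. Res. Not.}, 2021.

\bibitem{Mal} J.~Mal\'y. Absolutely continuous functions of several variables. {\em J. Math. Anal. Appl.}, 231:492--508, 1999.

\bibitem{Mir} M.~Miranda~Jr. Functions of bounded variation on ``good'' metric spaces. {\em J. Math. Pures Appl.}, 82:975--1004, 2003.

\end{thebibliography}

\end{document}
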